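# $(\epsilon,n)$ Fixed-Length Strong Coordination: Short Proofs of the Outer Bound and of a Corrected Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bounds of Cervia, Oechtering and Skoglund for synthesizing an i.i.d. distribution on finite alphabets within $L^1$ distance $\epsilon$. Both bounds have the form "mutual information plus $Q^{-1}(\epsilon)\sqrt{\text{variance}/n}$". We give a short proof of the outer bound for fixed $\epsilon$, and for large $n$ we reduce its sum-rate slack $O(\epsilon\log(1/\epsilon))$ to an arbitrarily small constant. The inner bound is false as printed. We prove it with $Q^{-1}(\epsilon/4)$ in place of $Q^{-1}(\epsilon)$, from one variance estimate, and show that no universal factor larger than $1/4$ is possible. This improves the factor $1/20$ reached by the original argument.

## I. Introduction

In strong coordination, two nodes use a message and common randomness to make their actions look like independent samples of a target distribution [2]. The rates needed as the blocklength grows were found by Cuff [3] and, independently, by Bennett et al. [4]. With unlimited common randomness, second-order expansions are also known [6], [7], and one-shot bounds are surveyed in [8].

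For limited common randomness, Cervia, Oechtering and Skoglund introduced a fixed-length formulation in [5]. The main result of their paper [1] is a pair of bounds, [1, Theorems 2 and 3], in which both the message rate and the sum rate obey

$$
\text{rate}\ \ge\ \text{mutual information}+Q^{-1}\!\big(\epsilon+O(1/\sqrt n)\big)\sqrt{\frac{\text{variance}}{n}}+\text{remainder}.\tag{1}
$$

In the inner bound the remainder is $O(\log n/n)$. In the outer bound it is $O(1/n)$, with a further slack $O(\epsilon\log(1/\epsilon))$ in the sum rate.

The inner bound cannot be proved as printed, because it is false. The argument in [1, Section IV.C] ends with a weaker statement: quantiles $Q^{-1}(\epsilon_1)$ and $Q^{-1}(\epsilon_2)$ give distance $10(\epsilon_1+\epsilon_2)+O(1/\sqrt n)$. We prove that statement with the optimal constant, and we prove the outer bound in full.

### A. Contributions

All results are for finite alphabets.

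*Inner bound.* Theorem 2 gives distance $2(\epsilon_1+\epsilon_2)+O(1/\sqrt n)$. The proof needs no binning, no decoding of an auxiliary sequence, and no removal of extra randomness. The closest earlier proof is Cuff's [3], which passes through an idealized distribution and applies a soft covering lemma twice. That route also leads to a bound of this form. We use a truncated version of his likelihood encoder and bound the induced distribution directly, so the two atypical events are charged only through their union. The truncated variance estimate comes from channel resolvability [9], [10].

*Outer bound.* Theorem 3 implies [1, Theorem 3] for every fixed $\epsilon\in(0,1)$. A new argument is needed, since the one in [1, Section V] takes the logarithm of a quantity that is negative for $\epsilon\le 1/2$. Ours works with one object, the pointwise minimum of the induced and target distributions. We apply to it an information-spectrum bound, of the kind used in [6], and the change of measure of Gu and Effros [11] and Tyagi and Watanabe [12]. The Markov chain is recovered in the limit, as in [13].

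*Sharpness.* Proposition 1 finds the exact limiting distance for an erasure target at which both rate constraints are active. It refutes the printed inner bound, even if the $L^1$ distance is replaced by total variation. It also shows that the constant $2$ above is optimal. We do not determine the second-order region of a general target.

### B. Organization of the paper

Section II fixes the model and Section III states the results. Sections IV and V prove the two bounds. Section VI treats the example, on which neither proof depends.

## II. System model and background

### A. Notation and preliminary results

Logarithms are to base 2, $x_+=\max\{x,0\}$, and $Q$ is the standard normal tail function. The target is $\bar P_{UV}$. A finite random variable $W$, jointly distributed with $(U,V)\sim\bar P_{UV}$, is *admissible* if $U-W-V$ is a Markov chain.

We write $\bar P$ for this joint law, for its marginals and conditionals, and for their i.i.d. extensions to sequences. On the support of $\bar P$, set

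$$
h(a)=\log\frac1{\bar P(a)},\qquad \imath(a;b)=\log\frac{\bar P(a,b)}{\bar P(a)\bar P(b)}.
$$

The two dispersions of an admissible $W$ are

$$
\sigma_1^2=\operatorname{Var}\,\imath(W;U),\qquad \sigma_2^2=\operatorname{Var}\,\imath(W;UV).
$$

Besides elementary properties of entropy, the proofs of the two bounds use the following classical facts.

**Theorem 1 (Berry–Esseen [15, Section XVI.5]).** *Let $Z_1,Z_2,\dots$ be i.i.d. with finitely many values, mean $\mu$ and variance $\sigma^2>0$. There is a constant $B$, depending only on their law, such that for all $n$ and $t$,*

$$
\Big|\,\mathbb P\Big\{\sum_{i=1}^n Z_i>n\mu+t\sigma\sqrt n\Big\}-Q(t)\Big|\le \frac B{\sqrt n}.
$$

**Lemma 1 (Cardinality bound [3]).** *For every admissible $W$ there is an admissible variable with at most $|\mathcal U||\mathcal V|+1$ values and the same $I(W;U)$ and $I(W;UV)$.*

*Proof.* By the Fenchel–Eggleston theorem [16, Appendix A], a point in the convex hull of a connected compact subset of $\mathbb R^d$ is a convex combination of at most $d$ points of that subset. Apply this with $d=|\mathcal U||\mathcal V|+1$ to the image of the product distributions $\pi$ on $\mathcal U\times\mathcal V$ under the map listing $H_\pi(U)$, $H_\pi(UV)$ and all but one of the masses of $\pi$. ∎

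### B. Point-to-point setting

The source $U^n$ is i.i.d. with law $\bar P_U$. The common randomness $C$ is independent of $U^n$ and uniform on $K=2^{nR_0}$ values. The message $M$ takes $L=2^{nR}$ values. As in [1], rates are defined by the integers $K$ and $L$.

A code consists of a stochastic encoder $f$ and a stochastic decoder $g$. It induces the law

$$
P(c,m,\mathbf u,\mathbf v)=\frac1K\,\bar P(\mathbf u)\,f(m|\mathbf u,c)\,g(\mathbf v|m,c),\tag{2}
$$

and its *distance* is $\Delta=\|P_{U^nV^n}-\bar P_{UV}^{\otimes n}\|_1\in[0,2]$.

### C. Asymptotic case

The closure of the set of rates that allow $\Delta\to0$ consists of the pairs with $R\ge I(W;U)$ and $R+R_0\ge I(W;UV)$ for some admissible $W$ [3]. We do not use this result.

## III. Non-asymptotic case: definition and main results

**Definition 1 ([1], [5]).** The pair $(R,R_0)$ is *$(\epsilon,n)$-achievable* for $\bar P_{UV}$ if some code of blocklength $n$ with these rates has $\Delta\le\epsilon$.

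**Theorem 2 (Inner bound – Sufficient conditions).** *For every admissible $W$ there is a constant $B_W$, depending only on $\bar P_{UWV}$, with the following property. If $n\ge1$, $\epsilon_1,\epsilon_2\in(0,1)$ and*

$$
\begin{aligned}
R&\ge I(W;U)+Q^{-1}(\epsilon_1)\frac{\sigma_1}{\sqrt n}+\frac{\log n}{n},\\
R+R_0&\ge I(W;UV)+Q^{-1}(\epsilon_2)\frac{\sigma_2}{\sqrt n}+\frac{\log n}{n},
\end{aligned}\tag{3}
$$

*then some code has $\Delta\le 2(\epsilon_1+\epsilon_2)+2B_W/\sqrt n$. In particular, for $\epsilon\in(0,2)$, the pair $(R,R_0)$ is $(\epsilon,n)$-achievable if (3) holds with $\epsilon_1=\epsilon_2=\epsilon/4-B_W/(2\sqrt n)>0$.*

**Theorem 3 (Outer bound – Necessary conditions).** *Fix $\bar P_{UV}$, $\epsilon\in(0,2)$, $\theta\in(\epsilon/2,1)$ and $\eta>0$, and put $\gamma=\log\frac{2}{\theta-\epsilon/2}$. There is an $n_0$ such that, for every $n\ge n_0$ and every $(\epsilon,n)$-achievable pair, some admissible $W$ with $|\mathcal W|\le|\mathcal U||\mathcal V|+1$ satisfies*

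$$
R\ge I(W;U)+Q^{-1}(\theta)\frac{\sigma_1}{\sqrt n}-\frac{\gamma}{n},\tag{4}
$$

$$
R+R_0\ge I(W;UV)+Q^{-1}(\theta)\frac{\sigma_2}{\sqrt n}-\eta.\tag{5}
$$

**Remark 1 (Recovering the outer bound of [1]).** For $\epsilon\in(0,1)$, take $\theta=\epsilon$ and $\eta=\epsilon\log(1/\epsilon)$. This gives [1, Theorem 3], where the slack subtracted is $4\epsilon(\log|\mathcal U\times\mathcal V|+\log(1/\epsilon))$. The finitely many $n<n_0$ are covered by taking $W=V$ and enlarging the $O(1/n)$ terms. The constants in those terms depend on $\bar P_{UV}$ and $\epsilon$. Our $n_0$ comes from compactness and is not explicit.

**Remark 2 (The dispersions).** The statements in [1] write the dispersions as minima of variances over an unspecified range, while the proofs there use $\sigma_1^2$ and $\sigma_2^2$. We follow the proofs. If the dispersions are read as any smaller nonnegative numbers, the outer bound of [1] still follows, by taking $\theta=\min\{\epsilon,1/2\}$. The counterexample of Section VI then still applies for $\epsilon<1/2$.

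## IV. Inner bound

*Outline of the proof of Theorem 2.* A codebook can fail by supplying too little mass to a pair $(u,v)$, or by demanding more mass at $u$ than the source has. We bound the distance by these two defects and estimate both with the same variance bound.

### A. One-shot coordination scheme

**Lemma 2.** *Let $W$ be admissible, let $K,L$ be positive integers, and let $\delta>0$. Some code of blocklength one has*

$$
\frac\Delta2\le \bar P\big\{\imath(W;U)>\log(\delta^2L)\ \text{ or }\ \imath(W;UV)>\log(\delta^2KL)\big\}+\delta.\tag{6}
$$

*Proof.* Discard letters of probability zero. Let $\mathcal E$ be the event in (6), and define

$$
\alpha(u|w)=\bar P(u|w)\,\mathbf 1\{\bar P(u|w)\le\delta^2L\bar P(u)\},\qquad
\beta(u,v|w)=\bar P(u,v|w)\,\mathbf 1\{(u,w,v)\notin\mathcal E\}.
$$

The Markov chain gives $\beta(u,v|w)\le\alpha(u|w)\bar P(v|w)$. Draw $KL$ codewords $w_{cm}$ independently from $\bar P_W$, and put

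$$
a_c(u)=\frac1L\sum_m\alpha(u|w_{cm}),\qquad b(u,v)=\frac1{KL}\sum_{c,m}\beta(u,v|w_{cm}).
$$

The decoder draws $v$ from $\bar P(\cdot|w_{cm})$. The encoder sends $m$ with probability at least

$$
\frac{\alpha(u|w_{cm})}{L\max\{a_c(u),\bar P(u)\}}.
$$

These numbers sum to at most one, and the remaining probability is assigned arbitrarily. With $t_c(u)=\bar P(u)/\max\{a_c(u),\bar P(u)\}$, we get

$$
\begin{aligned}
P(u,v)&\ge\frac1{KL}\sum_{c,m}t_c(u)\,\alpha(u|w_{cm})\bar P(v|w_{cm})\\
&\ge b(u,v)-\frac1{KL}\sum_{c,m}\big(1-t_c(u)\big)\alpha(u|w_{cm})\bar P(v|w_{cm}).
\end{aligned}
$$

Since $(1-t_c(u))\,a_c(u)=(a_c(u)-\bar P(u))_+$, summing over $(u,v)$ yields

$$
\frac\Delta2=\sum_{u,v}\big(\bar P(u,v)-P(u,v)\big)_+
\le\sum_{u,v}\big(\bar P(u,v)-b(u,v)\big)_++\frac1K\sum_{c,u}\big(a_c(u)-\bar P(u)\big)_+.\tag{7}
$$

Now let $X$ be an average of $N$ i.i.d. variables with values in $[0,\delta^2Np]$ and mean at most $p$. Then $\operatorname{Var}X\le\delta^2p^2$, so the positive and negative parts of $X-\mathbb EX$ each have mean at most $\delta p/2$. Hence

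$$
\mathbb E(p-X)_+\le p-\mathbb EX+\frac{\delta p}2,\qquad \mathbb E(X-p)_+\le\frac{\delta p}2.
$$

This applies to $b(u,v)$ with $(N,p)=(KL,\bar P(u,v))$, and to $a_c(u)$ with $(N,p)=(L,\bar P(u))$. As $\sum_{u,v}\mathbb E\,b(u,v)=1-\bar P(\mathcal E)$, the right side of (7) has mean at most $\bar P(\mathcal E)+\delta$. Some codebook does at least as well as the mean. ∎

### B. Rate conditions

*Proof of Theorem 2.* Apply Lemma 2 to $(U^n,W^n,V^n)$ with $\delta=1/\sqrt n$. By the union bound,

$$
\frac\Delta2\le\bar P\{\imath(W^n;U^n)>nR-\log n\}+\bar P\{\imath(W^n;U^nV^n)>n(R+R_0)-\log n\}+\frac1{\sqrt n}.
$$

By (3) and Theorem 1, the $j$-th probability is at most $\epsilon_j+B_j/\sqrt n$ for a constant $B_j$. If $\sigma_j=0$, that probability is zero and we set $B_j=0$. Take $B_W=B_1+B_2+1$. ∎

## V. Outer bound

For a given code, define the *overlap*

$$
\omega(\mathbf u,\mathbf v)=\min\{P(\mathbf u,\mathbf v),\bar P(\mathbf u,\mathbf v)\}.
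$$

The measure $\bar P-\omega$ is nonnegative and has total mass $\Delta/2$. Thus every set $\mathcal A$ of pairs of sequences satisfies

$$
\bar P(\mathcal A)\le\Delta/2+\omega(\mathcal A).\tag{8}
$$

### A. First bound – $R$

**Lemma 3.** *For every code and every $\gamma>0$, we have $\omega\{\imath(\mathbf u;\mathbf v)>nR+\gamma\}\le2^{-\gamma}$.*

*Proof.* Let $q(\mathbf v)=\frac1{KL}\sum_{c,m}g(\mathbf v|m,c)$, which is a probability distribution. Using $f\le1$ in (2) gives $P(\mathbf u,\mathbf v)\le L\bar P(\mathbf u)q(\mathbf v)$. On the set in question, this is at most $2^{-\gamma}\bar P(\mathbf u|\mathbf v)q(\mathbf v)$. Summing proves the claim. ∎

### B. Second bound – $R$ and $R+R_0$ jointly

Let $\mathcal A$ be a set with $\omega(\mathcal A)=2^{-\kappa}>0$, and define the probability distribution

$$
\tilde P(c,m,\mathbf u,\mathbf v)=2^{\kappa}\,\omega(\mathbf u,\mathbf v)\,\mathbf 1_{\mathcal A}(\mathbf u,\mathbf v)\,P(c,m|\mathbf u,\mathbf v).
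$$

Let $(C,M,U^n,V^n)\sim\tilde P$, and let $T$ be independent and uniform on $\{1,\dots,n\}$. Set

$$
\tilde U=U_T,\qquad\tilde V=V_T,\qquad\tilde W=(C,M,U^{T-1},T).
$$

**Lemma 4.** *With $h$ still computed from $\bar P$,*

$$
\begin{aligned}
&\text{(a)}\quad \mathbb D(\tilde P_{\tilde U\tilde V}\|\bar P_{UV})\le\kappa/n,\\
&\text{(b)}\quad I(\tilde U;\tilde V|\tilde W)\le\kappa/n,\\
&\text{(c)}\quad \mathbb E\,h(\tilde U)-H(\tilde U|\tilde W)\le R+\kappa/n,\\
&\text{(d)}\quad \mathbb E\,h(\tilde U,\tilde V)-H(\tilde U\tilde V|\tilde W)\le R+R_0+\kappa/n.
\end{aligned}
$$

*Proof.* All entropies are under $\tilde P$. By construction, $\tilde P(\mathbf u,\mathbf v)\le2^\kappa\bar P(\mathbf u,\mathbf v)$ and $\tilde P\le2^\kappa P$. The latter gives $\tilde P(c,\mathbf u)\le2^{\kappa-nR_0}\bar P(\mathbf u)$. Taking logarithms and expectations,

$$
H(U^nV^n)\ge n\,\mathbb E\,h(\tilde U,\tilde V)-\kappa,\qquad H(CU^n)\ge n\,\mathbb E\,h(\tilde U)+nR_0-\kappa.\tag{9}
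$$

The first inequality and $H(U^nV^n)\le nH(\tilde U\tilde V)$ give (a). By the chain rule and $H(CM)\le n(R+R_0)$,

$$
\begin{aligned}
nH(\tilde U|\tilde W)&=H(U^n|CM)\ge H(CU^n)-n(R+R_0),\\
nH(\tilde U\tilde V|\tilde W)&\ge H(U^nV^n|CM)\ge H(U^nV^n)-n(R+R_0).
\end{aligned}
$$

Together with (9), these give (c) and (d). Finally,

$$
nI(\tilde U;\tilde V|\tilde W)\le\sum_{t=1}^nI(U_t;V^n|CMU^{t-1})=I(U^n;V^n|CM)\le\mathbb D(\tilde P\|P)\le\kappa.
$$

The second inequality holds because $P=P_{CM}P_{U^n|CM}P_{V^n|CM}$, so the difference of its two sides is a sum of three divergences. This proves (b). ∎

The next lemma is a strong converse. For Wyner's common information, one was proved in [14].

**Lemma 5.** *Consider codes with $n\to\infty$ and $\Delta\le\epsilon<2$. Suppose $R\to r$ and $R+R_0\to s$, with $r,s\in[0,\infty]$. Then some admissible $W$ has $I(W;U)\le r$ and $I(W;UV)\le s$.*

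*Proof.* Take $\mathcal A$ to be the whole space, so that $\kappa\le-\log(1-\epsilon/2)$. The vector

$$
\big(\tilde P_{\tilde U\tilde V},\ H(\tilde U|\tilde W),\ H(\tilde U\tilde V|\tilde W),\ I(\tilde U;\tilde V|\tilde W)\big)
$$

lies in the convex hull of the points $(\pi,H_\pi(U),H_\pi(UV),I_\pi(U;V))$, where $\pi$ ranges over all distributions on $\mathcal U\times\mathcal V$. These points form a compact set in finite dimension, so their convex hull is compact.

The vectors therefore have a limit point that is a finite convex combination of such points. Let $W$ be the index of that combination. By (a) and Pinsker's inequality, $(U,V)$ has law $\bar P_{UV}$. By (b), $I(U;V|W)=0$. In the limit, (c) and (d) become $I(W;U)\le r$ and $I(W;UV)\le s$. ∎

### C. Proof of the rate constraints

*Proof of Theorem 3.* Suppose that, for infinitely many $n$, there is an $(\epsilon,n)$-achievable pair for which no admissible $W$ of the allowed cardinality satisfies both (4) and (5). Pass to a subsequence with $R\to r$ and $R+R_0\to s$ in $[0,\infty]$. Take $W$ from Lemma 5, and reduce its alphabet by Lemma 1. Data processing gives $I(U;V)\le I(W;U)\le r$.

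*Case 1: $r>I(U;V)$.* Toss an independent coin with probability of heads $\lambda>0$. Let $W'$ consist of the outcome, together with $V$ on heads and $W$ on tails. Then $W'$ is admissible, and for small $\lambda$,

$$
\begin{aligned}
I(W';U)&=(1-\lambda)I(W;U)+\lambda I(U;V)<r,\\
I(W';UV)&=(1-\lambda)I(W;UV)+\lambda H(V)<s+\eta.
\end{aligned}
$$

Reduce the alphabet of $W'$ by Lemma 1. Both inequalities are strict and $W'$ does not depend on $n$. So $W'$ satisfies (4) and (5) for large $n$, a contradiction.

*Case 2: $r=I(U;V)$.* Since $I(W;UV)\le s$, the variable $W$ satisfies (5) for large $n$. Moreover,

$$
I(U;W|V)=I(U;W)-I(U;V)=0.
$$

Hence $\bar P(u|w)=\bar P(u|w,v)=\bar P(u|v)$ on the support, and $\imath(W;U)=\imath(U;V)$ almost surely. In particular, $\imath(U;V)$ has mean $I(W;U)$ and variance $\sigma_1^2$. By (8) and Lemma 3,

$$
\bar P\{\imath(U^n;V^n)>nR+\gamma\}\le\epsilon/2+2^{-\gamma}<\theta.
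$$

If (4) fails, the left side is at least $\theta-B/\sqrt n$ by Theorem 1, or equals $1$ if $\sigma_1=0$. So (4) also holds for large $n$, again a contradiction. ∎

## VI. Discussion on the result

### A. A target for which Lemma 2 is second-order optimal

We use a biased version of the reverse erasure example of [3, Section II-G]. Let $V\in\{0,1\}$ have $0<\bar P_V(1)<1/2$. An independent fair coin decides whether $U$ equals $V$ or the erasure symbol $\mathsf e$. For $W=V$,

$$
\imath(W;U)=h(V)\,\mathbf 1\{U\ne\mathsf e\},\qquad\imath(W;UV)=h(V),\qquad h(U,V)=1+h(V).
$$

No nontrivial linear combination of the two information densities is constant, as one sees by first restricting to $U=\mathsf e$. Hence $\sigma_1,\sigma_2>0$, and their correlation $\rho$ satisfies $|\rho|<1$. Let $(N_1,N_2)$ be jointly normal, with standard marginals and correlation $\rho$.

**Proposition 1.** *For this target and $W=V$, fix $t_1,t_2\in\mathbb R$ and let*

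$$
R=I(W;U)+\frac{t_1\sigma_1+o(1)}{\sqrt n},\qquad R+R_0=I(W;UV)+\frac{t_2\sigma_2+o(1)}{\sqrt n}.
$$

*Then the least distance over all codes with these rates converges to $2\,\mathbb P\{N_1>t_1\text{ or }N_2>t_2\}$.*

*Proof.* The upper bound follows from Lemma 2, applied to blocks with $\delta=1/\sqrt n$, and the bivariate central limit theorem.

For the lower bound, put $\gamma=n^{2/5}$ and

$$
\mathcal A_1=\{\imath(\mathbf u;\mathbf v)>nR+\gamma\},\qquad\mathcal A_2=\{h(\mathbf v)>n(R+R_0)+\gamma\}.
$$

The central limit theorem gives $\bar P(\mathcal A_1\cup\mathcal A_2)\to\mathbb P\{N_1>t_1\text{ or }N_2>t_2\}$, and Lemma 3 gives $\omega(\mathcal A_1)\to0$. By (8), it remains to show that $\omega(\mathcal A_2)\to0$.

The Appendix shows that there is a constant $c_0$ such that every distribution $\pi$ on the support of $\bar P_{UV}$ satisfies

$$
H_\pi(UV)\le1+c_0\,I_\pi(U;V)^{2/3}.\tag{10}
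$$

Whenever $\omega(\mathcal A_2)=2^{-\kappa}>0$, apply Lemma 4 to $\mathcal A_2$. The definition of this set gives $\mathbb E\,h(\tilde U,\tilde V)\ge1+R+R_0+\gamma/n$. Using (d) on the left, and (10), Jensen's inequality and (b) on the right,

$$
1+\frac{\gamma-\kappa}{n}\le H(\tilde U\tilde V|\tilde W)\le1+c_0\Big(\frac\kappa n\Big)^{2/3}.
$$

Thus $n^{2/5}\le\kappa+c_0\,n^{1/3}\kappa^{2/3}$, which forces $\kappa\to\infty$. ∎

### B. Trade-off between distance and rate

*The printed inner bound fails.* Fix $\epsilon\in(0,1)$. Choose rates that meet the conditions of [1, Theorem 2] with equality, up to rounding, for any constants in the $O(\cdot)$ terms. They correspond to $t_1=t_2=Q^{-1}(\epsilon)$. Since $|\rho|<1$, the limit in Proposition 1 is strictly larger than $2\epsilon$. For large $n$, every code therefore has $\Delta/2>\epsilon$. This also refutes the assertion in [1, Remark 1] that the necessary conditions are sufficient.

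*The factor $1/4$ is optimal.* As $t\to\infty$,

$$
\mathbb P\{N_1>t,\ N_2>t\}\le\mathbb P\{N_1+N_2>2t\}=Q\Big(t\sqrt{2/(1+\rho)}\Big)=o(Q(t)).
$$

With $t_1=t_2=Q^{-1}(c\epsilon)$, the limiting distance is therefore $(4c-o(1))\epsilon$ as $\epsilon\to0$. For any $c>1/4$, it exceeds $\epsilon$ when $\epsilon$ is small. So the factor $1/4$ in Theorem 2 cannot be replaced by a larger universal constant, and the coefficient $2$ of $\epsilon_1+\epsilon_2$ cannot be lowered.

## Appendix: Proof of (10)

Let $p_1,\dots,p_4$ be the masses of $\pi$ at $(0,0),(\mathsf e,0),(\mathsf e,1),(1,1)$. Write

$$
I=I_\pi(U;V)=\sum_u\pi(u)\,\mathbb D(\pi_{V|u}\|\pi_V).
$$

Dropping the term $u=\mathsf e$ and using $\log(1/x)\ge1-x$ on $(0,1]$,

$$
I\ge p_1\log\frac1{p_1+p_2}+p_4\log\frac1{p_3+p_4}\ge p_1(p_3+p_4)+p_4(p_1+p_2).
$$

So $p_ip_j\le I$ whenever $|i-j|\ge2$. Any three indices contain such a pair. Ordering the masses as $p_{(1)}\ge\dots\ge p_{(4)}$, we obtain $p_{(2)}p_{(3)}\le I$.

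Let $H_b$ be the binary entropy function. If $p_{(2)}<1/20$, then $H_\pi(UV)\le H_b(0.15)+0.15\log3<1$, and (10) holds. Otherwise $x=p_{(3)}+p_{(4)}\le40I$. Grouping the two largest and the two smallest masses gives $H_\pi(UV)\le1+H_b(x)$. Since $H_b(x)/x^{2/3}$ is bounded on $(0,1]$, (10) follows. ∎
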